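# Convergence of Approximate Quantifiers on Biintervals by Averaging over the Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate quantifier compares the volume of a solution set with a threshold that the solver may pick from a given interval. Ratschan's convergence theorem says that the resulting projection turns small input errors into small output errors. We give a short proof by averaging over the threshold. On a σ-finite measure space, and for an interval of width $w>0$, a single threshold makes the output error at most $1/w$ times the input error. The proof covers all inputs in Ratschan's canonical form (biintervals) in which at least one measurable set occurs. This includes the case treated by the original argument. The theorem as printed omits the restriction to canonical form, and we show that it is false without it. On domains of finite measure, our estimate also bounds the error of whole constraints with measurable atoms and independently chosen thresholds.

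## 1 Introduction

First-order constraints over the real numbers are expensive to solve exactly [1], and with enough function symbols they are undecidable [12]. One may instead ask for a solution that is complete outside a set of small volume. Classical quantifiers do not respect such approximations, since a single point can decide their value. Ratschan [9] therefore introduced quantifiers $\exists_{[\underline q,\overline q]}\,v\;\phi$. Such a quantifier asserts that the values of $v$ satisfying $\phi$ have volume greater than $q$, where the solver may use any $q\in[\underline q,\overline q]$.

The main result of [9], Theorem 3 there, states that the corresponding projection operator is convergent when $\underline q<\overline q$. Its proof certifies truth with one end of the interval and falsity with the other. To combine the two, it develops canonical representatives of both sets and operators, together with a congruence theorem for them.

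We show that one threshold is enough. Fix the free variables. If the undecided values of $v$ have volume $e$, then the thresholds at which the quantifier is undecided lie in an interval of length $e$. Integrating over the free variables bounds the average output error, and some threshold is at least as good as the average. This gives the constant of [9] from Fubini's theorem alone, without representatives of operators or a congruence theorem. Since the same threshold serves all values of the free variables, the estimate also passes directly through nested quantifiers.

The statement in [9] needs a correction. It allows arbitrary measurable inputs, but its proof replaces the input by the canonical representative and takes the two bounds of that representative to be measurable. **Without this replacement the statement is false** (Example 1). We prove the theorem for the operator that the original proof analyses. We assume σ-finiteness, as usual for Fubini's theorem, and we need only one measurable set in the representative. This last condition cannot be dropped (Example 2).

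Section 2 fixes the definitions. Section 3 introduces biintervals and explains the correction. Section 4 contains the proof, and Section 5 applies it to whole constraints on domains of finite measure. Sections 6 and 7 discuss related work and conclude.

## 2 Approximate Computation with Volume Quantifiers

The notions in this section come from [9]. We omit the adjective "potential" used there.

Let $(S,\mu)$ be a σ-finite measure space, $V$ a finite set of variables, and $v\in V$. Write the space of variable assignments as $S^V=X\times S$, where $X=S^{V\setminus\{v\}}$. Let $\nu$ and $\lambda=\nu\times\mu$ be the product measures on $X$ and $X\times S$, defined on the product σ-algebras. If $V=\{v\}$, then $X$ is one point of mass $1$, and its two subsets are the truth-values $\mathbf T$ and $\mathbf F$. For $d\subseteq X\times S$ put $d_x=\{a\mid (x,a)\in d\}$.

We use Fubini's theorem for sets [4, §§34–36]. It says that a measurable set in a product of two σ-finite spaces has measurable sections in both directions, that the measure of a section depends measurably on the base point, and that integrating it gives the measure of the set. We also use that every set has a measurable superset whose measure equals its outer measure: intersect a minimizing sequence of measurable supersets.

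**Definition 1.** An *approximate solution set* $\hat d$ is a family of subsets of $X\times S$ (or of $X$). A *biapproximate solution set* $\tilde d$ is a family of approximate solution sets. Their sets of *undetermined* points are
$$
\operatorname{und}(\hat d)=\bigcup\hat d\;\setminus\;\bigcap\hat d,
\qquad
\operatorname{und}(\tilde d)=\bigcap_{\hat d\in\tilde d}\operatorname{und}(\hat d).
$$
In both cases the *error*, written $\operatorname{err}$, is the outer measure of the undetermined set.

Thus $\hat d$ determines a point when all its elements agree on it, and $\tilde d$ determines a point when one of its members does. In particular, the error of $\tilde d$ is at most that of any member. A set $d$ *occurs in* $\tilde d$ if $d\in\hat d\in\tilde d$ for some $\hat d$. In [9], $\tilde d$ is called *measurable* if all sets occurring in it are measurable.

**Definition 2.** A map $F$ is *convergent* on a class of inputs if for every $\varepsilon>0$ there is a $\delta>0$ such that, within that class, $\operatorname{err}(\tilde d)\le\delta$ implies $\operatorname{err}(F(\tilde d))\le\varepsilon$.

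A *possible measure* is any function $m$ on the subsets of $S$ that lies between the inner measure $\underline\mu$ and the outer measure $\overline\mu$. Fix an *annotation* $[\underline q,\overline q]$ with $0\le\underline q<\overline q<\infty$, and put $w=\overline q-\underline q$.

**Definition 3.** Projection along $v$ acts on sets, on approximate solution sets and on biapproximate solution sets by
$$
\begin{aligned}
P_{q,m}(d)&=\{x\in X\mid m(d_x)>q\},\\
\operatorname{Ext}_q(\hat d)&=\{P_{q,m}(d)\mid d\in\hat d,\ m\text{ a possible measure}\},\\
\operatorname{Ext}_P(\tilde d)&=\{\operatorname{Ext}_q(\hat d)\mid \hat d\in\tilde d,\ q\in[\underline q,\overline q]\}.
\end{aligned}
$$

We measure the output in the space $X$ of the remaining variables, as the computation of $\delta$ in [9] implicitly does. If $\mu(S)<\infty$, one can also regard the output as a cylinder in $S^V$. Our bounds are then multiplied by $\mu(S)$.

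## 3 Representing the Input by a Biinterval

The *bounds* of a biapproximate solution set $\tilde d$ are
$$
\underline d=\bigcup_{\hat d\in\tilde d}\bigcap\hat d,
\qquad
\overline d=\bigcap_{\hat d\in\tilde d}\bigcup\hat d,
$$
so that $\operatorname{und}(\tilde d)=\overline d\setminus\underline d$. Neither bound need contain the other. For sets $y\subseteq z$, let $[y,z]$ be the family of all sets between them.

**Definition 4** ([9]). A *biinterval* is a family of the form
$$
[\![\underline d,\overline d]\!]=\{\,[y,\,y\cup\overline d]\mid \underline d\cap\overline d\subseteq y\subseteq\underline d\,\}.
$$
The *canonical representative* $r(\tilde d)$ is the biinterval formed from the bounds of $\tilde d$.

For each $y$ in this definition,
$$
\operatorname{und}([y,\,y\cup\overline d])=\overline d\setminus y=\overline d\setminus\underline d. \tag{1}
$$
Hence every member of a biinterval has the same error as the biinterval itself, and $r$ preserves the error. The proof needs nothing else from this section, so a reader interested only in the proof can continue with Section 4.

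As printed, [9, Theorem 3] asserts that $r\circ\operatorname{Ext}_P$ is convergent on all measurable biapproximate solution sets. The argument there, in the proof of Lemma 4, works with
$$
r\bigl(\operatorname{Ext}_P(r(\tilde d))\bigr)
=[\![\,P_{\underline q,\underline\mu}(\underline d),\;P_{\overline q,\overline\mu}(\overline d)\,]\!] \tag{2}
$$
and takes $\underline d$ and $\overline d$ to be measurable.

Identity (2) is correct. The family $\operatorname{Ext}_q([y,y\cup\overline d])$ has least element $P_{q,\underline\mu}(y)$ and greatest element $P_{q,\overline\mu}(y\cup\overline d)$. The first is largest at $(q,y)=(\underline q,\underline d)$, and the second is smallest at $(q,y)=(\overline q,\underline d\cap\overline d)$.

However, the inner $r$ cannot be omitted, and measurability need not pass from $\tilde d$ to its bounds. In both of the following examples, $V=\{v\}$, the space $S$ is $[0,1]$ with Lebesgue measure, and the annotation is $[\frac12,\frac34]$.

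**Example 1.** Let $A=[0,\frac12]$, $B=[\frac12,1]$ and $\tilde d=\{\{A,S\},\{B,S\}\}$. Then $\tilde d$ is measurable and has error $0$. Every allowed threshold projects $A$ and $B$ to $\mathbf F$, and $S$ to $\mathbf T$. So $\operatorname{Ext}_P(\tilde d)=\{\{\mathbf F,\mathbf T\}\}$, and $r(\operatorname{Ext}_P(\tilde d))$ has error $1$. This refutes the printed statement.

Here $r(\tilde d)=\{\{S\}\}$ projects to $\{\{\mathbf T\}\}$. The example therefore also refutes the congruence theorem [9, Theorem 2], whose proof interchanges a monotonic function with a union.

**Example 2.** Let $N\subseteq S$ have inner measure $0$ and outer measure $1$ [4, §16], and let
$$
\tilde d=\bigl\{\;\{S\setminus\{a\}\mid a\in S\setminus N\},\;\;\{\{a\}\mid a\in N\}\;\bigr\}.
$$
Then $\tilde d$ is measurable, both its bounds equal $N$, and its error is $0$. The inner measure projects $N$ to $\mathbf F$, and the outer measure projects it to $\mathbf T$. So the projection of $r(\tilde d)=\{\{N\}\}$ has error $1$.

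We therefore state the theorem for biintervals, and put the measurability hypothesis on the biinterval itself.

## 4 Projection of Biintervals is Convergent

We first treat a single approximate solution set.

**Lemma 1.** *If $\hat d$ contains a measurable set, then there is a $q\in[\underline q,\overline q]$ with*
$$
\operatorname{err}(\operatorname{Ext}_q(\hat d))\le \operatorname{err}(\hat d)/w .
$$

**Proof.** Let $M\in\hat d$ be measurable, and let $E\supseteq\operatorname{und}(\hat d)$ be measurable with $\lambda(E)=\operatorname{err}(\hat d)$. Put $f(x)=\mu((M\setminus E)_x)$ and $e(x)=\mu(E_x)$. Every $d\in\hat d$ agrees with $M$ outside $E$. So for every possible measure $m$,
$$
f(x)\le m(d_x)\le f(x)+e(x).
$$
Hence $\operatorname{Ext}_q(\hat d)$ determines $x$ unless $f(x)\le q<f(x)+e(x)$. This condition defines a measurable set of pairs $(x,q)$, and for fixed $x$ it holds on a possibly empty interval of length at most $e(x)$. By Fubini's theorem,
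$$
\int_{\underline q}^{\overline q}\nu\{x\mid f(x)\le q<f(x)+e(x)\}\,dq
\;\le\;\int_X e\,d\nu\;=\;\operatorname{err}(\hat d).
$$
So for some $q$ the integrand on the left is at most $\operatorname{err}(\hat d)/w$. ∎

**Theorem 1.** *Let $\mu$ be σ-finite and $\underline q<\overline q$. For every biinterval $\tilde d$ in which at least one measurable set occurs,*
$$
\operatorname{err}\bigl(r(\operatorname{Ext}_P(\tilde d))\bigr)\le\frac{\operatorname{err}(\tilde d)}{\overline q-\underline q}.
$$
*Hence $r\circ\operatorname{Ext}_P$ is convergent on these biintervals, with $\delta=(\overline q-\underline q)\,\varepsilon$.*

**Proof.** Take a member $\hat d\in\tilde d$ that contains a measurable set, and take $q$ from Lemma 1. Then $\operatorname{Ext}_q(\hat d)$ is a member of $\operatorname{Ext}_P(\tilde d)$. Using (1) for the two equalities,
$$
\operatorname{err}\bigl(r(\operatorname{Ext}_P(\tilde d))\bigr)
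=\operatorname{err}(\operatorname{Ext}_P(\tilde d))
\le\operatorname{err}(\operatorname{Ext}_q(\hat d))
\le\frac{\operatorname{err}(\hat d)}{w}
=\frac{\operatorname{err}(\tilde d)}{w}.\qquad\blacksquare
$$

For an arbitrary $\tilde d$, both bounds occur in $r(\tilde d)$, which has the same error as $\tilde d$. So the operator (2) analysed in [9] is convergent, with the same $\delta$ as there, as soon as *one* of the two bounds is measurable.

The factor $1/w$ cannot be improved. Take $V=\{v\}$, $S=[0,1]$ and $\eta>0$ with $\overline q+\eta\le1$. The biinterval with bounds $[0,\underline q]$ and $[0,\overline q+\eta]$ has error $w+\eta$, and its projection has error $1$.

Both results remain true if "measurable" refers to the completed product measure, such as Lebesgue measure. In that case, add to $\hat d$ a set from the product σ-algebra that differs from $M$ by a null set. This leaves the input error unchanged and can only increase the output error.

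## 5 Approximate Solving of Whole Constraints

Lemma 1 maps an approximate solution set to another one, so it can be iterated. In this section we assume $\mu(S)<\infty$ and regard all solution sets as subsets of $S^V$.

Constraints are built from atoms by $\neg$, $\wedge$, $\vee$ and approximate existential quantifiers, with $\forall$ read as $\neg\exists\neg$. As in the corresponding discussion in [9, Section 8], all annotations have positive width and the constraint is *free*: each occurrence of a quantifier has its own threshold.

A *quantifier choice* selects these thresholds from their annotations. A *measure guess* selects a possible measure for each quantifier. Together they define a solution set, by complement, intersection, union and the operators $P_{q,m}$. A constraint is *true* (*false*) at an assignment if, for some quantifier choice, the assignment lies inside (outside) the solution set under every measure guess.

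Given a quantifier choice and approximate solution sets for the atoms, we *evaluate* a constraint by applying the Boolean operations elementwise and $\operatorname{Ext}_q$ at each quantifier.

**Theorem 2.** *Let $\mu(S)<\infty$, and let $\phi$ be a free constraint whose annotations have positive width. Suppose that its occurrences of atoms $\alpha_1,\dots,\alpha_n$ have measurable solution sets, and let $\hat d_i$ contain that of $\alpha_i$. Let $c_i$ be the product of the numbers $\mu(S)/(\overline q-\underline q)$ over the quantifiers whose scope contains $\alpha_i$. Then for some quantifier choice, evaluation gives a family $\hat d$ with*
$$
\operatorname{err}(\hat d)\le\sum_{i=1}^n c_i\operatorname{err}(\hat d_i).
$$
*Moreover, $\phi$ is true on $\bigcap\hat d$ and false outside $\bigcup\hat d$.*

**Proof.** By induction, under any quantifier choice the evaluation of a sub-constraint contains its solution set for every measure guess. This gives the last assertion. The evaluation also contains a measurable set, because the Boolean operations and, by Fubini's theorem, the operators $P_{q,m}$ preserve measurability.

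We can therefore choose the thresholds by Lemma 1, from the innermost quantifier outwards. Each quantifier then multiplies the error by at most $\mu(S)/(\overline q-\underline q)$. Negation preserves the undetermined set. A conjunction or disjunction is determined wherever both arguments are, so its error is at most the sum of theirs. The bound follows by induction. ∎

Sufficiently accurate atoms thus give any prescribed positive accuracy for $\phi$. The same bound holds if we start from the biapproximate sets $\{\hat d_i\}$, apply the connectives member by member, and use $\operatorname{Ext}_P$ at every quantifier, because the result has $\hat d$ as a member. So Example 1 does not affect this application.

## 6 Related Work

The closest work is [9]. The definitions, the convergence statement and the value of $\delta$ come from there. So does the idea of controlling the output through sections of the undetermined set and Fubini's theorem. We know of no other proof of the theorem.

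The proof in [9] builds on a representation theory for sets and operators (Lemmas 2 and 3 and Theorem 2 there). It then proves an estimate for almost every assignment using both ends of the annotation (Lemma 4), and concludes by contradiction. Here, equation (1) and the integral in Lemma 1 replace these steps. They also give the stronger conclusion that one threshold works for all assignments at once.

Averaging over level sets is a classical device. It is the layer cake principle [7, Theorem 1.13]. Its use to select one good level is often called Namioka's trick, after the construction of Følner sets in [8]. Our contribution is its application to approximate quantifiers.

Quantifiers that compare a measure with a fixed threshold were studied by Keisler [5]. Thresholds that coincide with the measured value are a known difficulty in such logics. Keisler and Lotfallah [6] restrict attention to a noncritical fragment, while Goldbring and Towsner [2] relax the semantics at the boundary. For algorithms that solve quantified constraints by interval methods, see [10, 11] and the recent work [3].

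## 7 Conclusion

On σ-finite spaces, convergence of approximate projection follows from one averaging argument, for every biinterval in which a measurable set occurs. Neither of these two conditions on the input can simply be dropped. For free constraints with measurable atoms and annotations of positive width, on a domain of finite measure, a single quantifier choice makes the total error at most linear in the errors of the atoms. We have shown that this choice exists, but have not studied the cost of finding it.
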